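# Complexity of Average-Reward Planning without Conditional Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm approximates the optimal average reward of every partially observable planning problem. The proof of this, like the standard lower bounds for conformant and contingent planning, uses effects that depend on hidden state variables. We determine what remains when there are no conditional effects. In our model an operator draws a set of literals from a fixed list, a fixed set of variables is observed, and rewards are given by circuits and are not observed. With conjunctive preconditions, approximating the optimal average reward to inverse-polynomial precision is PSPACE-complete without observations and EXP-complete with partial observability. These are the complexities of deterministic and of fully observable planning. At inverse-exponential precision the two problems become NEXP-complete and EXPSPACE-complete. With arbitrary circuits as preconditions they are EXPSPACE-complete and 2-EXP-complete at either precision.

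## 1 Introduction

A partially observable Markov decision process (POMDP) models an agent that sees only part of the state it controls. In the unobservable case (UMDP) it sees nothing. In AI planning these processes are described by state variables and operators, and an agent that runs indefinitely is naturally judged by its average reward per step.

Rintanen [2001] classified policy existence under this criterion for operators with conditional effects. With unrestricted policies the fully observable problem is EXP-complete, and the other two are undecidable. Even approximating their optimal reward is undecidable [Madani *et al.*, 2003]. Reaching a goal with certainty is decidable but hard. It is EXPSPACE-complete without observations [Haslum and Jonsson, 1999] and 2-EXP-complete with partial observability [Rintanen, 2004].

These lower bounds for hidden states all make the hidden variables compute: an effect reads some of them and writes others. Plain STRIPS operators cannot do this. They overwrite a variable or leave it alone, and they never copy, compare or negate its value. In deterministic planning this makes no difference to the complexity, which is PSPACE either way [Bylander, 1994]. We ask what difference it makes when outcomes are random and variables are hidden.

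Several classes of explicitly represented processes are known to have approximable values. For average rewards they include ergodic UMDPs [Chatterjee *et al.*, 2024], processes with a Doeblin condition [Chatterjee *et al.*, 2026], and revealing POMDPs [Asadi *et al.*, 2026]. For reachability they include posterior-deterministic POMDPs [Fijalkow *et al.*, 2026]. Our processes need not be ergodic, revealing or posterior-deterministic. Bonet and Geffner [2011] keep hidden variables out of effect conditions in order to reduce deterministic planning with sensing to classical replanning.

Two lines of work are closer to ours. Repeating one random overwriting operation gives a random walk on the Boolean hyperplane arrangement [Bidigare *et al.*, 1999; Brown and Diaconis, 1998], and we take from that theory the fact that only the last occurrence of each effect matters. Read backwards in time, a sequence of such operations is a polynomially ambiguous probabilistic automaton. For these, Daviaud *et al.* [2021] showed that the best acceptance probability can be approximated. Neither line treats control under average rewards.

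We give matching upper and lower bounds for all six problems in Table 1. The main ingredients are the following.

- A deterministic automaton can track the belief forever within error $\varepsilon$, using a number of bits polynomial in $1/\varepsilon$ and the size of the instance. This holds even if some probabilities are exponentially small.
- At exponentially small error the belief can store exponentially many bits, although no operator can copy one.
- With conjunctive preconditions this memory cannot sustain a doubly exponential computation. At little loss, a policy can forget its history according to a schedule under which all simple paths have at most exponential length.

The bounds for arbitrary preconditions also show that the hardness results of Haslum and Jonsson and of Rintanen [2004] do not need conditional effects.

Section 2 defines the problems and Section 3 collects the results that we use. Section 4 proves the classification, and Section 5 concludes.

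## 2 Planning without Conditional Effects

### 2.1 Operators, Policies and Values

A state is a valuation of finitely many Boolean variables. An *effect* is a consistent set of literals. Applying it makes these literals true and changes nothing else. A *lottery* is a list of effects with positive rational probabilities, written in binary, that sum to 1.

**Definition 1** *An* unconditional POMDP *is a tuple $M=\langle I,O,r,B\rangle$. Here $I$ is the initial state and $B$ is the set of observable variables. The other variables are* hidden. *Each operator in $O$ consists of a circuit, its precondition, and one lottery. The function $r$ gives each operator a circuit and a rational number in $[0,1]$, which is paid when the operator is applied in a state satisfying that circuit. We call $M$ a* UMDP *if $B=\emptyset$, and* conjunctive *if every precondition is a conjunction of literals.*

These are the concise POMDPs of Rintanen [2001] in which every operator has a single effect condition, the constant true. There are no separate sensing actions, and rewards are not observed. We assume that $O$ contains an *idle* operator that is always applicable, changes nothing and pays 0.

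**Definition 2** *A* visible history *lists the operators applied so far and the successive valuations of $B$. A* policy *maps each visible history that can arise to an operator whose precondition holds with probability 1 given that history. The* value *of $M$ is*
$$\operatorname{val}(M)=\sup_{\text{policies}}\ \liminf_{t\to\infty}\frac1t\,\mathbb E[\text{total reward of the first } t \text{ steps}].$$

**Definition 3** *An instance of the* approximation problem *consists of $M$, a rational $c$, and $\varepsilon=1/k$ for an integer $k\ge2$. It is promised that $\operatorname{val}(M)\ge c+\varepsilon$ or $\operatorname{val}(M)\le c-\varepsilon$, and the task is to decide which. The precision is* low *if $k$ is written in unary and* high *if it is written in binary.*

**Example 2.1** Let $x$ and $y$ be hidden and let nothing be observable. For each of the four literals, take an operator that makes it true with probability $1/2$ and otherwise does nothing. The state is never revealed, and it is not determined by the previous state and the operator. A policy can also work on $x$ forever while preserving $y$, so there is no time after which the past is forgotten. ■

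### 2.2 Beliefs

Let $p$ be the least probability occurring in $M$. Let $e_1,\dots,e_m$ be the distinct restrictions of its effects to the hidden variables. We call the indices $1,\dots,m$ *colours*.

A *stream* is a finite sequence of subprobability distributions on the colours. To execute it, start with the hidden part of $I$, draw independently from each distribution in turn, and apply $e_k$ when $k$ is drawn. Missing probability means that nothing is applied. The distribution of the result is the *belief* of the stream. Distances between beliefs are in total variation, so beliefs at distance $\varepsilon$ give expected rewards that differ by at most $\varepsilon$.

Suppose that an operator changes the observable valuation from $b$ to $b'$. The probability of this does not depend on the hidden variables. Conditioning the lottery on it gives a distribution $\mu$ on the colours, whose positive entries are at least $p$. The support of $\mu$ is the set of *colours of the step*. A visible history restricts each draw separately, so the draws stay independent given the history. Hence the conditional distribution of the hidden variables is the belief of the stream $\mu_1\cdots\mu_t$ of its steps.

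We will repeatedly use the following fact.

> **Absorption.** If an effect occurs twice in a sequence of effects, deleting the earlier occurrence does not change the result.

The *control state* holds the information that decides which operators are applicable. In general it consists of $b$ and the support of the belief, and has exponential size. For conjunctive $M$ it consists of $b$ and the set of hidden literals that hold with probability 1, and has linear size. A literal is certain after a step exactly when, for every colour $k$ of the step, either $e_k$ contains it, or $e_k$ does not mention its variable and it was certain before.

An *edge* consists of a control state, an applicable operator and a possible next observation. It determines the distribution $\mu$ and the next control state. In a UMDP there is one edge for each control state and applicable operator.

## 3 Complexity Classes

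PSPACE and EXPSPACE are the classes of problems solvable in polynomial and in exponential space. EXP and NEXP refer to deterministic and nondeterministic exponential time, and 2-EXP to deterministic doubly exponential time. "Exponential" means $2^{\operatorname{poly}(n)}$. Hardness is under polynomial-time many-one reductions that respect the promise.

We use the following known results.

1. Nondeterminism does not enlarge PSPACE or EXPSPACE (Savitch's theorem). Alternating polynomial space equals EXP, and alternating exponential space equals 2-EXP [Chandra *et al.*, 1981]. The machines may be assumed to halt on every branch.
2. Every language in PSPACE has an interactive proof with a polynomial-time verifier and public coins. Some prover has each member accepted with probability 1, and no prover has a nonmember accepted with probability above $1/2$ [Shamir, 1992]. By padding, the same holds for EXPSPACE with an exponential-time verifier.
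3. In a finite fully observable MDP, some deterministic stationary policy is optimal among all randomized history-dependent policies. This holds for both discounted and average rewards, and the optimal average reward is computable in polynomial time by linear programming [Puterman, 1994]. In a deterministic MDP it is the largest mean reward of a reachable simple cycle.

## 4 Complexity Results

Table 1 gives the classification. All processes in this section, other than auxiliary finite MDPs, are unconditional.

| | conjunctive, low precision | conjunctive, high precision | arbitrary preconditions, either precision |
|---|---|---|---|
| UMDP | PSPACE (T9) | NEXP (T15) | EXPSPACE (T18) |
| POMDP | EXP (T9) | EXPSPACE (T15) | 2-EXP (T18) |

*Table 1: Complexity of approximating the value without conditional effects. Each problem is complete for the class shown.*

We describe reductions as *programs*. A program is a polynomial-space Turing machine with polynomially many internal states and three extra instructions. It may *choose* a bit, *flip* a fair coin, or *apply* one of polynomially many lotteries to hidden *data variables*, which it never reads.

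Programs translate into conjunctive operators as in [Bylander, 1994]. Variables hold the machine's configuration, and there is an operator for each internal state, head position and scanned symbol. A choice gives two operators, so that the policy makes it. A flip gives one operator with two outcomes. To apply a lottery, we add the same update of the configuration to each of its effects. In a POMDP the configuration is observable. A program without flips gives a UMDP, because its configuration is always certain.

The first lower bound is essentially known [Bylander, 1994; Littman, 1997; Rintanen, 2001]. We will reuse its proof.

**Lemma 4** *Distinguishing value 1 from value 0 is PSPACE-hard for conjunctive UMDPs and EXP-hard for conjunctive POMDPs.*

*Proof:* Simulate a deterministic or an alternating polynomial-space machine, choosing at existential steps and flipping at universal steps. Restart on acceptance. On rejection, leave only the idle operator applicable. All other operators pay 1.

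If the input is accepted, the value is 1. Otherwise every run, whatever happened before, fails to reach acceptance with probability bounded away from 0. Almost surely only finitely many steps are then paid, and the value is 0. □

### 4.1 Low Precision

We replace the belief by a small amount of memory. This memory must be accurate on every history, since an optimizing policy could seek out the histories on which it is wrong.

**Definition 5** *An $\varepsilon$-summary with $s$ bits is a deterministic automaton that reads the steps of a visible history and has states of $s$ bits. After every history, its state specifies a stream whose belief is within $\varepsilon$ of the true belief. The next state and the specified stream are computable from $M$ and $\varepsilon$ in time polynomial in $s$ and the input size.*

**Lemma 6** *Let $M$ have an $\varepsilon$-summary with $s$ bits, where $s$ is at least the input size and the size of a control state. Then a number within $2\varepsilon$ of $\operatorname{val}(M)$ can be compared with $c$ in time $2^{\operatorname{poly}(s)}$, and for UMDPs in space $\operatorname{poly}(s)$. Moreover, some policy with $2s$ bits of memory earns at least $\operatorname{val}(M)-4\varepsilon$.*

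*Proof:* Form the finite MDP whose states are pairs of a control state and a summary state. The reward of an operator is its expected reward under the specified stream, rounded down to a multiple of $\varepsilon$. It is computable in space $\operatorname{poly}(s)$ by enumerating the outcomes of the stream.

This MDP has the same policies as $M$, and under each of them the expected rewards of every step differ by at most $2\varepsilon$. So the values differ by at most $2\varepsilon$, and an optimal stationary policy of the MDP gives the policy claimed. Linear programming gives the time bound. For a UMDP the MDP is deterministic, and we guess a reachable cycle step by step while adding up its rewards. □

The simplest summary keeps a window for each colour. Put
$$K=\big\lceil p^{-1}\lceil\log_2(m/\varepsilon)\rceil\big\rceil,\qquad\text{so that}\qquad m(1-p)^K\le\varepsilon. \tag{1}$$
Call a step of a history *recent* if, for some $k$, it is among the last $K$ steps that have colour $k$.

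**Lemma 7** *There is an $\varepsilon$-summary with $\operatorname{poly}(|M|,1/p,\log(1/\varepsilon))$ bits.*

*Proof:* Store the at most $mK$ recent steps in order. A step that ceases to be recent never becomes recent again, so the list can be updated. By (1), with probability at least $1-\varepsilon$, every colour that has at least $K$ steps is drawn in one of its last $K$ steps. In that event everything drawn in a discarded step is drawn again in a later stored step, and absorption applies. □

As $1/p$ can be exponential, this summary is too large. The next one removes the dependence on $1/p$. Like the sliding-window histograms of Datar *et al.* [2002], it keeps some landmarks exactly and only totals between them.

**Lemma 8** *There is an $\varepsilon$-summary with $\operatorname{poly}(|M|,1/\varepsilon)$ bits.*

*Proof:* Let $\lambda=\lceil 2m/\varepsilon\rceil$. Let $\gamma$ be the largest power of 2 not exceeding $\varepsilon/(12m^2\lambda)$, and let $G=\lambda/\gamma+1$. Let $\xi$ be the largest power of 2 not exceeding $\gamma p$. Round each $\mu_t(k)$ down to a multiple $\bar\mu_t(k)$ of $\xi$. Then
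$$0\le\mu_t(k)-\bar\mu_t(k)\le\gamma\mu_t(k)\le2\gamma\bar\mu_t(k).$$

*The automaton.* For each colour $k$, a counter adds up the numbers $\bar\mu_t(k)$. When it reaches $\gamma$ or more, step $t$ becomes a *$k$-mark* and the counter is set to 0. A step is *kept* if it is among the last $G$ $k$-marks for some $k$. A *gap* is a maximal interval of steps that are not kept. The automaton stores

- the counters,
- the at most $mG$ kept steps in order, with the colours for which they are marks, and
- for each gap and each $k$, the sum of $\bar\mu_t(k)$ over the gap, capped at $\gamma$.

A step that is not kept, or is no longer kept, is merged with the adjacent gaps by adding and capping. All sums are multiples of $\xi$, so merging introduces no error. The state has polynomially many bits.

*The specified stream.* Colour $k$ is *live* from its $G$-th last mark onwards, or throughout if it has fewer than $G$ marks. The stored data determine where each colour is live, and this does not change within a gap. The specified stream contains each kept step, restricted to its live colours. For each gap it contains one step that gives every live colour its stored sum.

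The gaps in which $k$ is live lie within at most $G$ intervals free of $k$-marks. In each such interval the sum of $\bar\mu_t(k)$ is below $\gamma$. So the cap does not affect live colours, and the live sums of one gap total at most $m\gamma\le1$. Their total $W$ over all gaps is at most $mG\gamma\le2m\lambda$.

*The error.* We pass from the true stream to the specified one in three stages.

First delete all draws of colours that are not live. If $k$ has at least $G$ marks, its probabilities after the $G$-th last one sum to at least $(G-1)\gamma=\lambda$. It is therefore drawn there except with probability $e^{-\lambda}$. By absorption, this stage changes the belief by at most $me^{-\lambda}\le\varepsilon/2$.

Next replace $\mu_t$ by $\bar\mu_t$ in the gaps. This changes the belief by at most $2\gamma W$.

Finally replace each gap by its single step. Let its live sums be $w_k$, with total $w$. Within the gap, nothing is drawn with probability at least $1-w$. Exactly one colour is drawn, and it is $k$, with probability at least $w_k(1-w)$. The gap and the single step can thus be coupled to agree with probability at least $(1-w)+w(1-w)=1-w^2$. Summed over all gaps, the error is at most $m\gamma W$.

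The last two stages contribute at most $(m+2)\gamma W\le6m^2\gamma\lambda\le\varepsilon/2$. □

**Theorem 9** *Low-precision approximation is PSPACE-complete for conjunctive UMDPs and EXP-complete for conjunctive POMDPs. In both cases some policy with $\operatorname{poly}(|M|,1/\varepsilon)$ bits of memory is within $\varepsilon$ of the value.*

*Proof:* Hardness is Lemma 4. For the rest, apply Lemmata 6 and 8 with $\varepsilon/4$ in place of $\varepsilon$. □

The last statement bounds the memory of the policy, not the size of the circuit that selects its actions.

### 4.2 High Precision

At high precision the summaries have exponentially many bits, so Lemma 6 gives only EXPSPACE and 2-EXP. To do better we build a different finite MDP. It still has doubly exponentially many states, but its simple paths have only exponential length.

Let $M$ be conjunctive, let $E$ be its number of edges, and take $K$ from (1). Put
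$$L=\lceil m2^mK/\varepsilon\rceil,\qquad \ell=(L+1)^m,\qquad D=(\ell+1)(E\ell+1)^m.$$
All these numbers are at most exponential in $|M|+\log(1/\varepsilon)$.

We consider words whose symbols are edges and *holes*. A hole $\square_S$ has a nonempty set $S$ of colours and stands for a forgotten part of the history. For a set $S$ of colours, the *$S$-erasure* of a word takes the longest suffix whose colours all lie in $S$. If this suffix is nonempty, it is replaced by the hole with exactly the colours that occur in it. The number of these colours is the *level* of the erasure. A word is *clean* if, for every hole and each colour $k$ of that hole, at least $K$ edges with colour $k$ follow it.

**Definition 10** *The states of the* forgetting MDP *$A$ are the empty word, which is initial, and the words of length at most $\ell$ that end in an edge. The last edge determines the current control state, and the empty word has the initial control state.*

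*An action is a pair $(S,o)$ such that $o$ is applicable and the $S$-erasure leaves a word $w$ shorter than $\ell$. The next state is $w$ followed by an edge of $o$, drawn with its probability in $M$. If $w$ is clean, the reward is the expected reward of $o$ under the current observation and the belief of the edges in $w$. Otherwise it is 0.*

Taking $S=\emptyset$ erases nothing. Erasing everything is always allowed, so every state has an action.

**Lemma 11** $\operatorname{val}(M)-2\varepsilon\le\operatorname{val}(A)\le\operatorname{val}(M)+\varepsilon$.

*Proof:* Suppose that $w$ is clean. By (1), with probability at least $1-\varepsilon$, every colour occurring in a hole is drawn after the last hole that has it. By absorption, the belief of the edges in $w$ is then within $\varepsilon$ of the true belief. So rewards in $A$ never exceed the true expected rewards by more than $\varepsilon$. An optimal stationary policy of $A$ can be followed in $M$, which gives the second inequality.

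For the first, take any policy of $M$. We add erasures to it. For each nonempty $S$, cut the visible history greedily from the left into *$S$-rounds*, each ending as soon as all colours of $S$ have occurred in it. Draw $\varphi$ uniformly from $\{0,\dots,L-1\}$, once. Call $S$ *due* at the end of each $S$-round whose number is $\varphi$ modulo $L$. When some sets are due, perform the erasure that removes the longest suffix among theirs.

*The words stay short.* The symbols of the current word divide the history into intervals, and a boundary between intervals never returns once it is erased. Consider the word after any erasure due at the current time. We show by induction on $j$ that a factor with at most $j$ colours has length below $(L+1)^j$. This holds for $j=0$ because every symbol has a colour.

Let a factor have colour set $S$ with $|S|=j$. Cut it greedily into pieces that contain all colours of $S$, followed by a remainder with fewer colours. A piece without its last symbol has fewer than $j$ colours. So each piece has length at most $(L+1)^{j-1}$, and the remainder is shorter than that.

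The time interval of each piece contains the end of an $S$-round. If there were $L+1$ pieces, $S$ would therefore have been due at some time within pieces $2,\dots,L+1$. At that time there was a boundary at the start of the factor, and everything after it had colours in $S$. The erasure would have removed the boundary between the first two pieces, which is impossible. Hence there are at most $L$ pieces, and the claim follows. For $j=m$ it says that the word is shorter than $\ell$, so all our actions are allowed.

*The words are usually clean.* Fix a history of length $t$, and note that the history is independent of $\varphi$. The word is clean if no recent step has been erased. Let $i$ be the earliest of the last $K$ steps with colour $k$, or the first such step if there are fewer than $K$. One of these steps can be erased only if a set $S\ni k$ is due at a time in $[i,t]$.

At most $K$ $S$-rounds end in $[i,t]$, because each of them except the first contains a step after $i$ with colour $k$. Summing over $k$ and $S$, at most $m2^mK\le\varepsilon L$ values of $\varphi$ give a word that is not clean.

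At every step we thus lose at most $\varepsilon$ in expectation from words that are not clean, and at most $\varepsilon$ from the others. Since randomization does not increase the value of a finite MDP, the first inequality follows. □

**Lemma 12** *Every simple path in the transition graph of $A$ has at most $D$ states.*

*Proof:* Let $D_j$ be the largest number of states on a simple path whose erasures have level at most $j$. Without erasures the word grows at each step, so $D_0\le\ell+1$.

Let $j\ge1$, and suppose that an erasure of level $j$ on such a path produces the word $y\,\square_S$. The last symbol of $y$, if there is one, has a colour outside $S$. A later erasure that reaches this hole has level at most $j$, so its colour set is exactly $S$. It cannot reach into $y$, and it produces $y\,\square_S$ again. Hence all later words on the path begin with $y\,\square_S$.

The results of the erasures of level $j$ therefore form a chain under the prefix order, and there are at most $\ell$ distinct ones. The state entered after such an erasure is one of these words followed by an edge. As the path is simple, it has at most $E\ell$ erasures of level $j$. Cutting it at them gives $D_j\le(E\ell+1)D_{j-1}$, and so $D_m\le D$. □

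**Lemma 13** *High-precision approximation is in NEXP for conjunctive UMDPs and in EXPSPACE for conjunctive POMDPs.*

*Proof:* Let $\varepsilon$ be one eighth of the precision in the input, and form $A$. Its states have exponential size, and its transitions and rewards are computable in exponential time. For a UMDP, $A$ is deterministic. By Lemma 12 we can guess a simple path leading to a simple cycle, and compare the mean reward of the cycle with $c$, in exponential time.

For a POMDP we first pass to discounted rewards. Fix a deterministic stationary policy of $A$, with transition matrix $P$, reward vector $\rho$ and vector of average rewards $g=Pg$. Select one state from each recurrent class. By Lemma 12, from any state a selected state is hit within $D$ steps with probability at least $p^D$. The expected hitting time is thus at most $H=Dp^{-D}$.

Let $h$ be the expected sum of $\rho-g$ before the hitting time, so that $|h|\le H$. Then $\rho-g=h-Ph$. At unselected states this follows by conditioning on the first step. At selected states it says that $\rho-g$ has expected sum 0 over a return cycle. For a discount factor $\beta$ we obtain
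$$(1-\beta)\sum_{t\ge0}\beta^tP^t\rho-g=(1-\beta)\Big(h-(1-\beta)\sum_{t\ge0}\beta^tP^{t+1}h\Big).$$
The right side is at most $2H(1-\beta)$ in absolute value. Take $1-\beta=\varepsilon/(2H)$. Both criteria have deterministic stationary optimal policies, so the optimal normalized discounted reward is within $\varepsilon$ of $\operatorname{val}(A)$.

We compute this reward by recursion along simple paths. A call receives a simple path $s_0,\dots,s_i$ and numbers $x_0,\dots,x_{i-1}\in[0,1]$. It returns the optimal discounted value of $s_i$ when each earlier $s_j$ is made terminal with value $x_j$. Let $F_x$ be the optimal value function when $s_i$ is also made terminal, with value $x$. By uniqueness of solutions to the Bellman equations, the required number is a fixed point of
$$\Phi(x)=\max_a\Big[(1-\beta)\rho(s_i,a)+\beta\sum_{s'}P(s'\mid s_i,a)\,F_x(s')\Big].$$
Since $F_x$ is 1-Lipschitz in $x$, the map $\Phi$ is a $\beta$-contraction. Each $F_x(s')$ is either a given terminal value or the result of a call on a longer simple path. The recursion has depth at most $D$.

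Each call iterates $\Phi$ a number $J$ of times with $\beta^J\le\eta$, rounding down to multiples of $\eta$. If its subcalls have error at most $e$, its own error is at most $(e+2\eta)/(1-\beta)$. The total error is thus at most $2\eta D(1-\beta)^{-D}$. This is at most $\varepsilon$ for some $\eta$ with exponentially many bits, and then $J$ also has exponentially many bits. So the recursion runs in exponential space. By Lemma 11 its result is within $4\varepsilon$ of $\operatorname{val}(M)$. □

For the lower bounds a program must store exponentially many words in the belief. No effect can copy a word from the program's configuration. Writing its bits separately, each with a small probability, would mix bits of different words. We arrange for the mixtures to cancel.

Let $d\ge2$ and $0<\delta<1$. A *bank* has $2d$ registers $R_{j,b}$, for $1\le j\le d$ and $b\in\{0,1\}$. Each holds $-1$, $0$ or $1$ in two data variables. To *record* a word $u\in\{0,1\}^d$, the program applies the following lotteries. Each succeeds with probability $\delta$ and otherwise does nothing.

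1. For each $j$, a lottery that sets $R_{j,u_j}$ to $-1$.
2. One lottery, the *wipe*, that sets all registers to 0.
3. For each $j$, a lottery that sets $R_{j,u_j}$ to $1$.

A bank uses only $4d+1$ different lotteries for recording. Put $Z_u=\prod_jR_{j,u_j}$.

**Lemma 14** *Start with all registers 0 and record at most $N$ words. Let $n_u$ be the number of times that $u$ is recorded, and let $z_u=\delta^{-(d+1)}\,\mathbb E Z_u$. Then $z_u\ge0$ and $|z_u-n_u|\le(d+2)N^2\delta$.*

*Proof:* Condition on the last successful wipe occurring in the $i$-th recording, that of the word $v$. The registers are then independent. At the end of this recording, $R_{j,u_j}$ has mean $\delta$ if $v_j=u_j$, and mean 0 otherwise. A later recording either leaves a mean $y$ unchanged or replaces it by
$$(1-\delta)\big((1-\delta)y-\delta\big)+\delta=(1-\delta)^2y+\delta^2.$$
This map sends $[0,\delta]$ into itself and moves each of its points by at most $\delta^2$. Hence the final mean divided by $\delta$ lies in $[0,1]$ and is within $N\delta$ of the indicator of $v_j=u_j$. The conditional mean of $\delta^{-d}Z_u$ is therefore within $dN\delta$ of the indicator of $v=u$.

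The probability of the condition, divided by $\delta$, lies between $1-N\delta$ and 1. So the contribution of $i$ to $z_u$ is nonnegative and within $(d+1)N\delta$ of that indicator.

If no wipe succeeds, every mean divided by $\delta$ lies between 0 and $\min(1,N\delta)$. As $d\ge2$, this case contributes between 0 and $(N\delta)^2/\delta=N^2\delta$. Adding up the contributions gives the claim. □

**Theorem 15** *High-precision approximation is NEXP-complete for conjunctive UMDPs and EXPSPACE-complete for conjunctive POMDPs.*

*Proof:* Membership is Lemma 13. For hardness, take a language in EXPSPACE and its exponential-time verifier from Section 3. For a language in NEXP, take a verifier that uses no coins. We may assume that the verifier has one tape, runs for an exponential number $T$ of steps on $T$ cells, and receives at each step one bit from the prover and, if it uses coins, one public coin. Write configurations as rows of $T$ symbols, so that each symbol is determined by the bits received and three adjacent symbols of the previous row.

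Encode triples (row, cell, symbol) as words of polynomial length $d$. Two words *conflict* if they agree on the row and the cell but differ in the symbol.

*The program.* It has two banks and records every word in both, using separate lotteries. It repeats the following *run* forever.

1. Set both banks to 0. Record all triples of the initial row.
2. For $t=0,\dots,T-1$, choose the prover's bit and then flip the coin, if any. Sweep over the cells, choosing a claimed symbol for each cell of row $t$ and recording its triple. During the sweep, compute row $t+1$ from the claimed symbols and record its triples as well.
3. If the last row was not accepting, record two conflicting words.
4. By fair lotteries, draw words $u,v\in\{0,1\}^d$ and one further bit into data variables. Then perform a *test* step.

The sweep holds only three claimed symbols at a time, so polynomial space suffices. Let $N$ bound the number of words recorded in a run, and let $\Lambda$ bound its number of non-idle steps. Both are exponential integers that do not depend on $\delta$.

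Every step other than a test or an idle step pays $1/2$. Let $Z_u$ and $Z'_v$ be the products in the two banks. If $u$ and $v$ conflict and $Z_uZ'_v\neq0$, the test pays 1 when $Z_uZ'_v=-1$ and pays 0 otherwise. In all other cases it pays the further bit. This rule is a circuit of polynomial size.

Given the visible history, the banks and the drawn bits are independent. So the test has expected reward $1/2-\kappa X$, where
$$\kappa=2^{-2d-1}\delta^{2d+2},\qquad X=\sum_{(u,v)\text{ conflicting}}z_uz_v\ \ge0.$$
Put $\eta=(d+2)N^2\delta$, and let $\delta$ be the largest power of 2 with $2^{2d+1}N\eta\le1/(32\Lambda)$. Then $\eta\le1/2$, and $\delta$ has polynomially many bits. By Lemma 14, if no two recorded words conflict, then
$$X\le2^{2d}\eta(N+\eta)\le\frac1{32\Lambda}.$$
If two recorded words conflict, then $X\ge(1-\eta)^2\ge1/4$.

*Members of the language.* The policy follows a prover that is always accepted, claims the true symbols and never idles. No conflict arises, so the value is at least $1/2-\kappa/(32\Lambda)$.

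*Nonmembers.* If a run has no conflict, induction on the rows shows that all claimed symbols are true, and then the verifier has accepted. Within a run the policy acts as a prover, since its choices depend only on earlier runs and earlier coins. So whatever happened before, a run that is carried to its end contains a conflict with probability at least $1/2$.

Fix a policy and a time $t$. We may assume that the policy never idles after time $t$, so that every run is completed. Among the first $t$ steps, let $J$ be the number of idle steps and $Q$ the number of runs begun. Then $t\le J+\Lambda Q$. In expectation at least $\mathbb EQ/2$ of these runs contain a conflict, and all but at most one of them end by time $t$.

No step has expected reward above $1/2$ given the visible history. The expected total reward therefore falls short of $t/2$ by at least
$$\frac{\mathbb EJ}{2}+\frac\kappa4\Big(\frac{\mathbb EQ}{2}-1\Big)\ \ge\ \frac{\kappa t}{8\Lambda}-\frac\kappa4 .$$
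The value is thus at most $1/2-\kappa/(8\Lambda)$.

Take $c=1/2-\kappa/(16\Lambda)$ and $\varepsilon=\kappa/(32\Lambda)$. Both have polynomially many bits. For NEXP the program has no flips and gives a UMDP. □

The increase in complexity requires rare outcomes as well as high precision.

**Corollary 16** *For conjunctive instances in which $1/p$ is bounded by a fixed polynomial in $|M|$, high-precision approximation is in PSPACE for UMDPs and in EXP for POMDPs.*

*Proof:* Combine Lemmata 6 and 7. □

### 4.3 Arbitrary Preconditions

In the proof of Theorem 15, a false claim about the memory costs a little reward. A general precondition can forbid it altogether. Preconditions see only the support of the belief, so cancellation is no longer available. We store data in the set of short subsequences of a word instead. It is known that there can be doubly exponentially many such sets [Karandikar *et al.*, 2015].

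**Lemma 17** *Fix an alphabet $\Gamma$. Using polynomially many data variables and lotteries in $d$, a program can write any string $\sigma_0\cdots\sigma_{N-1}\in\Gamma^N$, where $N=2^d$, from left to right, so that the following holds. A circuit of polynomial size, given $i$, $\sigma$ and the data variables, is true with probability 1 if and only if $\sigma=\sigma_i$. The variables can be reused for further strings.*

*Proof:* The *letters* are the symbols of $\Gamma$ and $d$ separators $0,\dots,d-1$. There is a flag for each letter, and a variable for each pair of letters that tells which of them succeeded last. To *try* a letter, apply a lottery that does nothing with probability $1/2$. Otherwise it raises the letter's flag and sets all its pair variables in its favour.

Let $\nu(i)$ be the position of the lowest 1-bit of $i$. To write the string, clear all flags and try the letters of
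$$\sigma_0\ \nu(1)\ \sigma_1\ \nu(2)\ \sigma_2\ \cdots\ \nu(N-1)\ \sigma_{N-1}. \tag{2}$$
Say that a state *shows* a sequence of distinct letters if all their flags are raised and the pair variables put them in that order. This has positive probability exactly when the sequence is a subsequence of (2). Indeed, it is possible that just the chosen occurrences succeed. Conversely, the last successes of the letters give an embedding into (2).

Let $x_i$ list the positions of the 1-bits of $i$ in decreasing order, and let $y_i$ list those of the 0-bits in increasing order. After a multiple $i'$ of $2^{j+1}$, the next index with $\nu=j$ is $i'+2^j$. Hence the leftmost embedding of $x_i$ into (2) ends just before $\sigma_i$. We have $\nu(N-i')=\nu(i')$, and the 1-bits of $N-1-i$ are the 0-bits of $i$. By symmetry, the rightmost embedding of $y_i$ begins just after $\sigma_i$.

Thus $x_i\,\sigma'\,y_i$ is a subsequence of (2) exactly when $\sigma'=\sigma_i$. The circuit says that the state shows $x_i\,\sigma'\,y_i$ for no $\sigma'\neq\sigma$. □

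**Theorem 18** *With arbitrary circuits as preconditions, approximation at either precision is EXPSPACE-complete for UMDPs and 2-EXP-complete for POMDPs. Hardness holds already for distinguishing value 1 from value 0, with all probabilities equal to $1/2$ or 1.*

*Proof:* Control states and the summary of Lemma 7 have exponential size. Lemma 6 gives the upper bounds.

For hardness, simulate a deterministic or an alternating exponential-space machine as in Lemma 4. The program holds the machine's state and head position, and keeps the tape in one of two stores of the kind given by Lemma 17. To read cell $i$, it chooses a symbol $\sigma$ and takes a step whose precondition includes the circuit of that lemma. After a wrong choice only the idle operator is applicable.

Each run begins by writing the initial tape. To simulate a move, the program reads the scanned cell, selects the transition, and copies the tape to the other store with the required change. As in Lemma 4, the value is 1 if the machine accepts and 0 otherwise. □

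If acceptance is made a goal and the restart is omitted, the same reduction concerns reaching a goal with certainty. Conformant planning is therefore EXPSPACE-hard, and planning with partial observability is 2-EXP-hard, for nondeterministic operators with circuit preconditions and no conditional effects.

## 5 Conclusions

We have classified the approximation of optimal average rewards for operators without conditional effects, with a fixed set of observable variables. With conjunctive preconditions and low precision, hidden variables do not raise the complexity above that of deterministic or fully observable planning, and polynomially many bits of memory suffice. Variables that are only ever overwritten can nevertheless serve as an exponentially large memory. Rewards can read this memory at high precision, which gives NEXP and EXPSPACE. General preconditions can read it exactly, which gives EXPSPACE and 2-EXP.

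The upper bounds use the fact that an observation gives information only about the current outcome. They do not cover sensing actions or observed rewards. The proof of Theorem 15 uses a reward circuit that depends on many variables, and we do not know the complexity at high precision when each reward depends on a bounded number of them.

## References

[Asadi *et al.*, 2026] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

[Bidigare *et al.*, 1999] P. Bidigare, P. Hanlon, and D. Rockmore. A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. *Duke Mathematical Journal*, 99(1):135–174, 1999.

[Bonet and Geffner, 2011] B. Bonet and H. Geffner. Planning under partial observability by classical replanning: theory and experiments. In *Proceedings of IJCAI*, 2011.

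[Brown and Diaconis, 1998] K. S. Brown and P. Diaconis. Random walks and hyperplane arrangements. *Annals of Probability*, 26(4):1813–1854, 1998.

[Bylander, 1994] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69(1–2):165–204, 1994.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Chatterjee *et al.*, 2024] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Ergodic unobservable MDPs: decidability of approximation. arXiv:2405.12583, 2024.

[Chatterjee *et al.*, 2026] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

[Datar *et al.*, 2002] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.

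[Daviaud *et al.*, 2021] L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G. A. Pérez, and J. Worrell. When are emptiness and containment decidable for probabilistic automata? *Journal of Computer and System Sciences*, 119:78–96, 2021.

[Fijalkow *et al.*, 2026] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[Haslum and Jonsson, 1999] P. Haslum and P. Jonsson. Some results on the complexity of planning with incomplete information. In *Proceedings of the European Conference on Planning*, 1999.

[Karandikar *et al.*, 2015] P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115(4):515–519, 2015.

[Littman, 1997] M. L. Littman. Probabilistic propositional planning: representations and complexity. In *Proceedings of AAAI*, pages 748–754, 1997.

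[Madani *et al.*, 2003] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147(1–2):5–34, 2003.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Rintanen, 2001] J. Rintanen. Complexity of probabilistic planning under average rewards. In *Proceedings of IJCAI*, 2001.

[Rintanen, 2004] J. Rintanen. Complexity of planning with partial observability. In *Proceedings of ICAPS*, 2004.

[Shamir, 1992] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.
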